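# A Geometric View of Generic Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which constraints on output probabilities make a sensible privacy definition? Kifer and Lin showed that if privacy is to survive post-processing and the random choice of a mechanism, then the constraints must come from a concave function, and that concave functions suffice. We give a short proof of both directions. Necessity follows by mixing mechanisms that output one bit. Sufficiency follows from one integral identity and the fact that a convex set contains the averages of its points. The argument also decides the boundary cases that the original theorems leave open, and it shows that the second requirement implies the first. Finally, we identify a hypothesis used tacitly in the original proof of necessity and give a form of the theorem that holds without it.

## 1 Introduction

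A privacy definition tells a data publisher which algorithms may be run on sensitive data. Differential privacy [5] does this by comparing the probabilities of an event under two neighboring datasets and bounding their ratio. Why a ratio? What other comparisons would do?

Kifer and Lin [10, 11] answered these questions using two axioms. One says that processing a private output keeps it private. The other says that a random choice between private algorithms is private. Their first main result [11, Theorems 2.1.3 and 2.1.4] is that, up to boundary points, the comparisons consistent with these axioms are
$$1-M(1-a)\le b\le M(a),$$
where $a,b$ are the two probabilities and $M$ is concave. This characterization is our subject. We do not treat their separate results on utility.

The original proof works with $M$ throughout. For necessity, it constructs intervals of allowed values from a family of post-processing algorithms, with a case split at $a=1/2$. It then joins the intervals, modifies the predicate to include their endpoints, and builds further mechanisms to establish the properties of $M$. For sufficiency, it treats indicator functions, then simple functions, then monotone limits, with extra cases for discontinuities.

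Our first contribution is a proof that works with the *set* of probability pairs. Mixing one-bit mechanisms shows that this set is convex, and $M$ is its upper boundary. Conversely, both operations in the axioms only take averages of points of the set. None of the constructions or approximations above is needed. The only outside tools are Tonelli's theorem and the existence of a line separating a point from a convex set in the plane. The ingredients are classical, and we credit them in Section 3.

Our second contribution is an exact statement: both axioms hold if and only if the set of pairs that mechanisms actually attain is convex. This is true for every neighbor relation and needs no assumption about boundary points.

Section 2 gives the definitions and results. Appendices A and B contain the entire replacement for the original proof. Appendix C is needed only for the further results on arbitrary neighbor relations.

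## 2 Reasoning About Privacy Predicates

We use the setting of [11]. Fix a measurable space $\mathbb I$ of datasets and an irreflexive neighbor relation $\mathcal R\subseteq\mathbb I\times\mathbb I$, which need not be symmetric.

**Definition 2.0.1.** (Randomized Algorithm). *A randomized algorithm $\mathcal A$ is a Markov kernel $P_{\mathcal A}(O\mid i)$ from its input space to an arbitrary measurable output space. Measurable sets $O$ of outputs are called events. For a pair of inputs $e=(i,j)$, we write*
$$P_{\mathcal A}(O\mid e)=\big(P_{\mathcal A}(O\mid i),\,P_{\mathcal A}(O\mid j)\big)\in[0,1]^2 .$$

**Definition 2.0.2.** (q-Generic Differential Privacy [11]). *Let $\mathrm q$ be a predicate on $[0,1]^2$. An algorithm $\mathfrak M$ with input space $\mathbb I$ is a* mechanism *if $\mathrm q$ is true at $P_{\mathfrak M}(O\mid e)$ for every event $O$ and every $e\in\mathcal R$.*

As in [11, Appendix A], we assume that $\mathcal R$ is nonempty and that some mechanism exists. Otherwise the axioms below hold trivially.

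**Definition 2.0.3.** (Allowed and Attained Regions). *The allowed region $K$, the region $K_e$ attained at $e\in\mathcal R$, and the attained region $L$ are*
$$
\begin{aligned}
K&=\{(a,b):\mathrm q(a,b)\wedge \mathrm q(1-a,1-b)\},\\
K_e&=\{P_{\mathfrak M}(O\mid e):\mathfrak M\text{ a mechanism},\ O\text{ an event}\},\\
L&=\textstyle\bigcup_{e\in\mathcal R}K_e .
\end{aligned}
$$

The complement of an event is an event, so $K_e\subseteq L\subseteq K$. Replacing $\mathrm q$ by membership in $K$, or in $L$, therefore leaves the mechanisms unchanged.

### 2.1 Privacy Axioms

The axioms and theorems in this subsection are numbered as in [11]. All auxiliary randomness is independent of the data and of the mechanisms.

**Axiom 2.1.1.** (Transformation Invariance). *If $\mathfrak M$ is a mechanism and $\mathcal A$ is a randomized algorithm that accepts its outputs, then $\mathcal A\circ\mathfrak M$ is a mechanism.*

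**Axiom 2.1.2.** (Convexity). *If $\mathfrak M_1,\mathfrak M_2$ are mechanisms and $p\in[0,1]$, then the algorithm $\mathfrak M_p$ that runs $\mathfrak M_1$ with probability $p$, and $\mathfrak M_2$ otherwise, is a mechanism.*

It is convenient to have a name for the six conditions of Kifer and Lin. Call $M:[0,1]\to[0,1]$ an *envelope* of a set $C\subseteq[0,1]^2$ if:

1. $(a,b)\in C$ whenever $1-M(1-a)<b<M(a)$;
2. $(a,b)\notin C$ whenever $b>M(a)$ or $b<1-M(1-a)$;
3. $M$ is concave;
4. $M(a')>M(a)$ whenever $a'>a$ and $M(a)<1$;
5. $M$ is continuous on $(0,1]$;
6. $M(a)\ge a$ for all $a$.

Their necessity theorem asserts that $K$ has an envelope. Its proof fixes a pair of neighbors and takes for granted that every allowed $(a,b)$ is produced there by some mechanism (see the proofs of Proposition 0.0.3 and Theorem 0.0.6 in [11]). That is, it uses the hypothesis
$$K=K_e\quad\text{for some }e\in\mathcal R. \tag{H}$$
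Section 2.2 shows that (H) can be arranged in the usual settings, and that the assertion can be false without it.

**Theorem 2.1.3.** (Necessary Conditions). *If Axiom 2.1.2 holds, then every $K_e$ is convex and has an envelope. In particular, under (H), the region $K$ is convex and has an envelope.*

Appendix A gives the proof. It also recovers the refinement in [11, Theorem 0.0.6], which records what follows from Axiom 2.1.1 alone.

**Theorem 2.1.4.** (Sufficient Conditions). *Both axioms hold if there is a convex set $C$ with $L\subseteq C\subseteq K$. In particular, they hold if, for some concave $M$, the predicate $\mathrm q(a,b)$ is true exactly when $1-M(1-a)\le b\le M(a)$.*

Appendix B gives the proof. Only concavity of $M$ is used, so this also covers [11, Theorem 0.0.7].

### 2.2 Arbitrary Neighbor Relations

Under (H), the two theorems say that the axioms hold exactly when $K$ is convex. Without (H), the predicate may allow pairs that no mechanism can use. Once these are discarded, the same statement holds for every relation.

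**Theorem 2.2.1.** (Exact Characterization). *The following are equivalent:*

*(i) Axioms 2.1.1 and 2.1.2 hold.*

*(ii) Axiom 2.1.2 holds.*

*(iii) $L$ is convex.*

*When they hold, $L$ has an envelope.*

We can also say when nothing needs to be discarded. A pair $(i,j)\in\mathcal R$ *leaves* a set $U$ if $i\in U$ and $j\notin U$, and *enters* $U$ if $i\notin U$ and $j\in U$. A *one-way cut* is a measurable set $U\subseteq\mathbb I$ that some pair leaves and no pair enters.

**Proposition 2.2.2.**

*(a) Suppose that either axiom holds. Then (H) holds if $\mathcal R$ has a one-way cut. It also holds if $\mathrm q(a,b)=\mathrm q(b,a)$ for all $a,b$ and singletons of $\mathbb I$ are measurable.*

*(b) If $\mathcal R$ has no one-way cut, then there is a predicate for which mechanisms exist and both axioms hold, but $K$ has no envelope.*

Both results are proved in Appendix C. By the proposition, the necessity statement printed in [11] holds for all predicates admitting a mechanism precisely when $\mathcal R$ has a one-way cut. A symmetric relation has no such cut. For a symmetric relation, however, we may replace $\mathrm q(a,b)$ by $\mathrm q(a,b)\wedge\mathrm q(b,a)$ without changing the mechanisms, and then use the second case of (a).

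### 2.3 An Application

For $\epsilon$-differential privacy with $\epsilon>0$, the symmetrized allowed region is the parallelogram with vertices $(0,0)$, $(r,1-r)$, $(1,1)$ and $(1-r,r)$, where $r=1/(1+\exp\epsilon)$. Take $\mathbb I$ discrete, and form two new predicates by deleting boundary points.

If we delete the two vertices off the diagonal, the region stays convex, so both axioms hold. If we instead delete the midpoints of the four sides, the region is not convex, so Axiom 2.1.2 fails by Proposition 2.2.2(a) and Theorem 2.1.3. Both predicates meet the necessary conditions of [11], and neither meets its sufficient conditions. Convexity of the region tells them apart.

## 3 Related Work

The framework and the characterization are due to Kifer and Lin [10, 11], and we know of no other complete proof of it. They already mix one-bit mechanisms to prove that $M$ is concave. Our change is to take this step first, for arbitrary attained points, which makes their other constructions unnecessary. Likewise, identity (2) below is the continuous form of the rearrangement they use for simple functions.

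Planar regions of error probabilities come from the hypothesis-testing view of Wasserman and Zhou [16] and Kairouz et al. [8]. Dong et al. [4] developed this view into $f$-differential privacy, where $f$ plays the role of $1-M$; see also Su [15]. Their definition constrains all randomized tests, so invariance under post-processing is immediate. To deduce Theorem 2.1.4 from it, one must still pass from events to randomized tests, which is the substance of that theorem.

The closest later work is that of Balle et al. [2]. For discrete distributions, and divergences assumed to be quasi-convex and to satisfy data processing, they pass from events to randomized tests by decomposing a test into deterministic ones. The same idea appears in the post-processing argument of Dwork and Roth [6, Proposition 2.1]. We obtain the decomposition on any measurable space from the layer-cake formula [12, Theorem 1.13]. Lemma B.1 is a standard fact of decision theory [7, Section 2.7], whose proof we include.

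Awan and Vadhan [1] use the convexity of the set of private tests, and Riess et al. [13] use one-bit mechanisms to describe Rényi privacy regions. Kifer et al. [9, Section 6] study testing trade-offs for definitions that obey both axioms, under a symmetry condition that lets one pair of neighbors represent all pairs. Blanc et al. [3] study differential privacy through a different set of axioms.

## 4 Conclusions

For generic differential privacy, the two axioms express one geometric fact: the attained pairs of probabilities form a convex set. The concave function of Kifer and Lin is the upper boundary of that set. Transformation invariance follows from the convexity axiom because, one event at a time, post-processing is averaging.

## Appendix A: From the Axioms to a Convex Region (necessary conditions)

A *coin* is an algorithm with input space $\mathbb I$ and outputs $\{0,1\}$. We identify it with the measurable function $f(i)=P(1\mid i)$, and write $f(e)=(f(i),f(j))$ for $e=(i,j)$. Let $\mathcal F$ be the set of coins that are mechanisms.

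The empty and full events of any mechanism show that $(0,0),(1,1)\in K$. The four events of a coin have probabilities $0$, $f$, $1-f$ and $1$, so
$$f\in\mathcal F\iff f(e)\in K\ \text{ for all }e\in\mathcal R. \tag{1}$$
In particular, $P_{\mathfrak M}(O\mid\cdot)\in\mathcal F$ for every mechanism $\mathfrak M$ and event $O$. Hence $K_e=\{f(e):f\in\mathcal F\}$.

**Lemma A.1.** *Let $C\subseteq[0,1]^2$ be convex, contain $(0,0)$, and be invariant under the reflection $(a,b)\mapsto(1-a,1-b)$. Then $M(a)=\sup\{b:(a,b)\in C\}$ is an envelope of $C$.*

*Proof.* The set $C$ contains the diagonal, so its vertical slice at $a$ is an interval containing $a$. The upper endpoint is $M(a)$, and by reflection the lower endpoint is $1-M(1-a)$. This gives Items 1, 2 and 6. Taking suprema in a convex combination of points from two slices gives Item 3.

Let $0\le a<a'\le1$. Slide a point of the slice at $a$ toward $(1,1)$ until it reaches the slice at $a'$. Slide a point of the slice at $a'$ toward $(0,0)$ until it reaches the slice at $a$. Both stay in $C$, and taking suprema gives
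$$M(a')\ge M(a)+\frac{a'-a}{1-a}\big(1-M(a)\big),\qquad M(a)\ge\frac a{a'}M(a').$$
The first inequality gives Item 4. Together they give $0\le M(a')-M(a)\le1-a/a'$, and hence Item 5. □

*Proof of Theorem 2.1.3.* A mixture of coins $f,g$ is the coin $pf+(1-p)g$. By Axiom 2.1.2, $\mathcal F$ is convex, and so is its linear image $K_e$. By (1), $\mathcal F$ contains $0$ and is closed under $f\mapsto1-f$. Lemma A.1 therefore applies to $K_e$. □

**Remark A.2.** Apart from Item 3, the proof of Lemma A.1 uses only the reflection and segments with one end on the diagonal. Axiom 2.1.1 alone puts these segments in $K_e$. Indeed, for a constant $c\in[0,1]$, the coin $pf+(1-p)c$ is a post-processing of $f$: keep the bit with probability $p$, and otherwise draw a new bit with bias $c$. So Axiom 2.1.1 alone gives monotonicity of $M$ and every item except concavity. Under (H), this completes the proof of [11, Theorem 0.0.6].

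## Appendix B: From a Convex Region to the Axioms (sufficient conditions)

We use the following separation fact [14, Section 11]: if $C\subseteq\mathbb R^2$ is convex and $z\notin C$, then $C$ lies in a closed half-plane whose boundary passes through $z$.

**Lemma B.1.** *If a bounded random vector $Z$ takes values in a convex set $C\subseteq\mathbb R^2$, not necessarily closed, then $\mathbb EZ\in C$.*

*Proof.* Suppose not. Choose affine coordinates in which $\mathbb EZ$ is the origin and $C\subseteq\{y\ge0\}$, and write $Z=(X,Y)$. Since $Y\ge0$ and $\mathbb EY=0$, we have $Y=0$ almost surely. But $C$ meets the $x$-axis in an interval that omits the origin. So either $X>0$ almost surely or $X<0$ almost surely, contradicting $\mathbb EX=0$. □

*Proof of Theorem 2.1.4.* Fix $e\in\mathcal R$. For an event $O$ of a mixture of mechanisms,
$$P_{\mathfrak M_p}(O\mid e)=p\,P_{\mathfrak M_1}(O\mid e)+(1-p)\,P_{\mathfrak M_2}(O\mid e),$$
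where each term restricts $O$ to the relevant output space.

For an event $S$ of a post-processed mechanism $\mathcal A\circ\mathfrak M$, put $O_t=\{o:P_{\mathcal A}(S\mid o)>t\}$. Since $P_{\mathcal A}(S\mid o)=\int_0^1\mathbf 1_{O_t}(o)\,dt$, Tonelli's theorem gives
$$P_{\mathcal A\circ\mathfrak M}(S\mid e)=\int_0^1P_{\mathfrak M}(O_t\mid e)\,dt. \tag{2}$$

Both right-hand sides are averages of points of $L\subseteq C$. By Lemma B.1 they lie in $C\subseteq K$, so both axioms hold.

For the last assertion, the region $1-M(1-a)\le b\le M(a)$ is invariant under reflection, so it equals $K$. It lies above a convex function and below a concave one, so it is convex. Take $C=K$. □

## Appendix C: Arbitrary Neighbor Relations

*Proof of Theorem 2.2.1.* Clearly (i) implies (ii). If (iii) holds, Theorem 2.1.4 gives (i) and Lemma A.1 gives an envelope of $L$.

Assume (ii). By Appendix A, each $K_e$ is convex and contains the diagonal. To prove (iii), it suffices to show that any two points $(a,b),(a',b')\in L$ lie in a common $K_e$.

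Write $x\to y$ for $(x,y)\in L$, so that $x\to x$ always. Call $(u,v)$ a *shortening* of $(x,y)$ if $x\le u\le v\le y$ or $x\ge u\ge v\ge y$. A shortening of an arrow is an arrow, because it lies in the triangle with vertices $(x,x),(x,y),(y,y)$.

Let $d(x,y)\in\{0,1,\dots,\infty\}$ be the least number of arrows leading from $x$ to $y$. Label the two points so that $n=d(b,a)\le d(b',a')$. We choose a monotone sequence from $y_0=b$ to $y_n=a$ with $y_k\to y_{k+1}$ for all $k<n$:

- If $n=\infty$, let $y_k=b$ for finite $k$ and $y_\infty=a$.
- If $n<\infty$, start from any chain of $n$ arrows from $b$ to $a$. When $a\le b$, replace $y_k$ by $\max\{a,\min(y_0,\dots,y_k)\}$. This turns each step into a loop or a shortening of itself. When $a>b$, exchange max and min.

Define
$$k(x)=\min\{n,\,d(b',x)\},\qquad \varphi(x)=y_{k(x)} .$$
Then $\varphi(a')=a$ and $\varphi(b')=b$. The successors of any point form an interval containing that point. By induction, each set $\{x:d(b',x)\le m\}$ is an interval, so $\varphi$ is Borel.

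The map $\varphi$ preserves arrows. If $x\to x'$ and $k(x')>k(x)$, then $k(x')=k(x)+1$, so the image is a step of the sequence. If $k(x')\le k(x)$, the image is a shortening of $a\to b$.

Choose $f\in\mathcal F$ and $e\in\mathcal R$ with $f(e)=(a',b')$. By (1), $\varphi\circ f\in\mathcal F$, and its value at $e$ is $(a,b)$. Both points therefore lie in $K_e$. □

*Proof of Proposition 2.2.2.* (a) By Appendix A, either axiom puts the diagonal in $K$. Let $U$ be a one-way cut and let $e$ leave it. For $(a,b)\in K$, let $f$ equal $a$ on $U$ and $b$ elsewhere. On pairs of neighbors, $f$ takes only the values $(a,a)$, $(b,b)$ and $(a,b)$. By (1), $f\in\mathcal F$, so $(a,b)\in K_e$.

If $\mathrm q$ is symmetric, take any $e=(i,j)\in\mathcal R$ and $U=\{i\}$. The only other value that can occur is $(b,a)$, which also lies in $K$.

(b) Let $\mathrm q$ be true exactly on the diagonal and at $(\frac14,\frac12)$ and $(\frac34,\frac12)$. This set is invariant under reflection, so it equals $K$, and constant coins are mechanisms.

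Given $f\in\mathcal F$, let $U=\{i:f(i)\ne\frac12\}$. No pair enters $U$, since $(\frac12,b)\in K$ forces $b=\frac12$. There is no one-way cut, so no pair leaves $U$ either. A pair with $f(i)\ne f(j)$ would leave $U$, so $f$ agrees on all neighbors. Thus $L$ is the diagonal, and both axioms hold by Theorem 2.1.4.

However, $K$ contains $(\frac14,\frac14)$ and $(\frac14,\frac12)$ but not $(\frac14,\frac38)$. No $M$ can satisfy Items 1 and 2. □
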